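\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\hfill{$\Diamond$}\par\medskip}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\proof{\noindent{\bf Proof:} }
\def\cC{{\cal C}}
\def\cG{{\cal G}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\def\cP{{\cal P}}
\def\bt{\bar\tau}
\def\step#1{\medskip\noindent{\it #1}}

\begin{document}

\title{\Large Static Frequency Caching with Modulated Zipf Requests:\\
Exact Optimality for Markov Modulation and the Order of the Gap for Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jelenkovi\'c and Radovanovi\'c proved that storing the $x$ most popular documents is asymptotically optimal, as $x\to\infty$, when documents are loaded on demand and requests are modulated by a finite semi-Markov process. We show that, for Markov modulation and more generally for sojourn times with bounded mean residual life, this static policy is \emph{exactly} optimal at infinitely many cache sizes, whatever the popularities. For Zipf popularities it is exactly optimal at all large cache sizes. For Zipf popularities and sojourn tails of order $t^{-\beta}$, $\beta>1$, we bound its distance from the optimum. The bound has the correct order whenever a state with such a tail has its own request distribution and reorders the documents near the cache boundary. The order changes form at $\beta=2$. We also extend asymptotic optimality to every stationary ergodic finite-state modulation, even against policies that know the future of the modulating process.

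\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability, static frequency caching, semi-Markov modulation, heavy tails, potential functions
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cache keeps a small part of a large collection of documents close to its users. When a requested document is missing, a replacement policy decides whether to store it and what to discard. The usual objective is to minimize the long-run fraction of such requests, called the fault probability. For independent, identically distributed requests and documents of equal size, the best policy is to keep the most popular documents permanently \cite{ADU71,COD73,OBAM03}. This is known as {\it static frequency caching}.

When popularities fluctuate, a policy may try to follow them. Jelenkovi\'c and Radovanovi\'c \cite{JERA09} studied this question for requests modulated by a finite semi-Markov process. Their Theorem~1 states that the ratio of the optimal fault probability to the static one tends to $1$ as the cache grows. It gives no rate, and it leaves open whether adapting to the fluctuations gains anything at all.

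Other work on dependent requests addresses different questions. The Least-Recently-Used rule is analyzed for modulated requests in \cite{JERA04,JRS06}. Eviction for hidden Markov requests is formulated as a control problem in \cite{BV13}. Policies within a constant factor of the online optimum are known for Markov requests \cite{KPR00,PV25}. Panigrahy et al.\ \cite{PNNT} and Carrasco et al.\ \cite{CFP} bound the performance of causal policies by that of the rule that always holds the documents with the largest current intensities; Section~4.3 of \cite{PNNT} treats modulated requests. That rule reloads the cache for free. Here, as in \cite{JERA09}, a document can enter the cache only when it is requested, and the intensity bound can be off by a constant factor.

In Section~\ref{sec:main} we strengthen the theorem of \cite{JERA09} in three ways. Theorem~\ref{th:ergodic} removes the semi-Markov assumption: any stationary ergodic finite-state modulation will do, and the competing policies may know its entire path. Theorem~\ref{th:exact} replaces the asymptotic relation by an equality. For sojourn times with bounded mean residual life, the static policy is exactly optimal at infinitely many cache sizes for every popularity law, and at all large sizes for Zipf's law $q_i\propto i^{-\alpha}$, $\alpha>1$. Theorem~\ref{th:gap} treats Zipf's law with sojourn tails $O(t^{-\beta})$, $\beta>1$. It shows that the fraction of the static policy's faults that can be avoided with a cache of size $x$ is at most of order
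\[
x^{-\alpha(\beta-1)}\quad(\beta<2),\qquad
x^{-\alpha}\log\log x\quad(\beta=2),\qquad
\frac{x^{-1-(\alpha-1)(\beta-1)}}{(\log x)^{\beta-1}}\quad(\beta>2).
\]
These orders are attained, by a policy that sees only the requests, under a nondegeneracy condition on one state whose sojourn tail is of order $t^{-\beta}$.

The argument of \cite{JERA09} counts the distinct missing documents requested in a time interval. We use that idea for Theorem~\ref{th:ergodic} and for the upper bound when $\beta<2$. The finer results depend on a cost that this count ignores: after leaving the static content, a policy must wait for suitable requests before it can return. We measure this cost with potential functions, in the tradition of amortized analysis \cite{ST85}. The model is described in Section~\ref{sec:model}, an extension is given in Section~\ref{sec:concl}, and the lemmas are proved in Section~\ref{sec:proofs}.

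\section{Modeling the modulated request process}
\label{sec:model}

Let $\{X_n\}_{n\ge1}$ be a stationary ergodic sequence with values in $\{1,\dots,M\}$, called the environment. Put $\pi_r=\Pr[X_n=r]>0$ and $H=1/\min_r\pi_r$. The environment is adapted to a filtration $\{\cG_n\}_{n\ge0}$, and $\cG_\infty=\sigma(\bigcup_n\cG_n)$. For each state $r$, let $q^{(r)}$ be a probability distribution on the documents $1,2,\dots$. Given $\cG_\infty$, the requests $R_1,R_2,\dots$ are independent and $R_n$ has law $q^{(X_n)}$. The marginal popularities
\[
q_i=\sum_{r=1}^M\pi_rq^{(r)}_i
\]
are assumed positive and non-increasing in $i$. Note that $q_i^{(r)}\le Hq_i$. For a set $A$ of documents, we write $q(A)$ and $q^{(r)}(A)$ for its probabilities.

The {\it semi-Markov model} of \cite{JERA09} is the following special case. Let $J$ be a stationary, irreducible, finite-state semi-Markov process, whose sojourn time $\xi_r$ in state $r$ is positive and has finite mean. Then $X_n$ is the value of $J$ at the $n$th positive point of an independent Poisson process of unit rate. The $\sigma$-field $\cG_n$ is the history of both processes, including the jump epochs, up to that point (up to time $0$ if $n=0$).

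In this model, the jumps into state $1$ after time $0$ divide the requests into an initial segment and i.i.d.\ {\it cycles}. A cycle consists of a sojourn in state $1$ followed by sojourns in other states, and the number of its sojourns has a geometrically bounded tail. Let $\tau\ge0$ be the number of requests in a cycle, let $\bt=\E\tau$, and let $S$ be the number of requests in its first sojourn. By the renewal-reward theorem, a cycle contains on average $\pi_r\bt$ requests made in state $r$. Hence, numbering the requests of a cycle by $1,\dots,\tau$,
\begin{equation}
\label{eq:mean}
\E\sum_{n=1}^{\tau}q^{(X_n)}(A)=\bt\,q(A)\qquad\text{for every set }A.
\end{equation}
The sojourn times have {\it bounded mean residual life} if $\E[\xi_r-t\mid\xi_r>t]$ is bounded over all $r$ and $t\ge0$ with $\Pr[\xi_r>t]>0$. Exponential, phase-type and bounded sojourn times have this property.

For a general environment, we will use the condition that, for some $0<K<\infty$,
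\begin{equation}
\label{eq:K}
\Big|\sum_{l=1}^m\big(\Pr[X_{n+l}=r\mid\cG_n]-\pi_r\big)\Big|\le K\pi_r
\quad\text{a.s., for all }n\ge0,\ m\ge1\text{ and }r.
\end{equation}

Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large values of the argument, and $\E[Y;A]$ for $\E[Y1[A]]$. Intervals of documents are intervals of integers, and logarithms are natural.

\begin{lemma}
\label{lem:cycle}
The semi-Markov model has the following properties.

\noindent (i) There are $s_0\ge1$ and $c_0\in(0,\bt]$ such that, for every set $A$,
\[
\Pr[\tau\le s_0\text{ and the cycle contains a request for a document in }A]\ge c_0q(A).
\]
(ii) If the sojourn times have bounded mean residual life, then (\ref{eq:K}) holds.

\noindent (iii) We have $\E[\tau-S\mid S]\le C$. If $\Pr[\xi_r>t]=O(t^{-\beta})$ for all $r$, then $\Pr[\tau>t]=O(t^{-\beta})$. If in addition $\Pr[\xi_1>t]\asymp t^{-\beta}$, then $\Pr[S>t]\asymp t^{-\beta}$.
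\end{lemma}
\proof See Section~\ref{sec:pf1}. \qed

\section{Caching policies and the optimality gap}
\label{sec:main}

Let $\cC_n$ be the set of $x$ documents in the cache when $R_n$ arrives. Documents are loaded on demand and replacement is optional, so the only constraint is $\cC_{n+1}\subset\cC_n\cup\{R_n\}$. The fault probability of a policy $u$ is
\[
P(u,x)=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Pr[R_n\notin\cC_n].
\]
In \cite{JERA09} faults are counted per unit of time. This gives the same value, since the number of Poisson points in $[0,T]$ differs from $T$ by $o(T)$ in $L^1$.

We consider three classes of policies, all of which may use an independent random seed. In the class $\cP_c$ of \cite{JERA09}, the content $\cC_{n+1}$ is determined by $R_1,\dots,R_n$. Policies in $\cP_e$ may also use the history $\cG_n$ of the environment, and policies in $\cP_\infty$ may use $\cG_\infty$. Let $P_c(x)$, $P_e(x)$ and $P_\infty(x)$ be the infima of $P(u,x)$ over these classes. The static policy $\cC_n\equiv[1,x]$ has fault probability $P_s(x)=\sum_{i>x}q_i$, so
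\[
P_\infty(x)\le P_e(x)\le P_c(x)\le P_s(x).
\]
Theorem~1 of \cite{JERA09} states that $P_c(x)/P_s(x)\to1$ in the semi-Markov model. We first show that the regenerative structure is not needed.

\begin{theorem}
\label{th:ergodic}
For every stationary ergodic finite-state environment, $P_\infty(x)/P_s(x)\to1$ as $x\to\infty$.
\end{theorem}

\proof Divide the requests into blocks of length $T$. In a given block, let $N_r$ be the number of visits to state $r$, and put $U=\min_rN_r/\pi_r\le T$. Condition on $\cG_\infty$ and on the content $\cC$ at the start of the block. Document $i$ is then requested in the block with probability at least
\[
1-\exp\Big(-\sum_rN_rq_i^{(r)}\Big)\ge1-e^{-Uq_i}.
\]
Each requested document outside $\cC$ causes a fault. Since $q_i$ is non-increasing, the conditional mean number of faults in the block is at least
\[
\sum_{i\notin\cC}(1-e^{-Uq_i})\ge\sum_{i>x}(1-e^{-Uq_i})\ge U(1-Tq_x/2)P_s(x).
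\]
Thus $\liminf_xP_\infty(x)/P_s(x)\ge\E U/T$. By the ergodic theorem and bounded convergence, $\E U/T\to1$ as $T\to\infty$. \qed

For a content $\cC$, call the elements of $[1,x]\setminus\cC$ {\it holes} and the elements of $\cC\setminus[1,x]$ {\it intruders}. They are equal in number. Define
\begin{equation}
\label{eq:D}
Z(\cC)=\sum_{\text{holes }i}(q_i-q_x),\qquad
D(\cC)=q([1,x])-q(\cC)=Z(\cC)+\sum_{\text{intruders }j}(q_x-q_j).
\end{equation}

\begin{theorem}
\label{th:exact}
Assume (\ref{eq:K}), which holds in the semi-Markov model with bounded mean residual life. Put $\kappa=14HK(1+2K)^2$.

\noindent (a) For every $x$, $P_e(x)\ge P_s(x)/(1+2Kq_x)$.

\noindent (b) We have $P_e(x)=P_c(x)=P_s(x)$ for every $x$ such that
\begin{equation}
\label{eq:spacing}
1-\frac{q_j}{q_x}\ge\kappa\min\Big\{(j-x)q_x,\ \sum_{i\ge x}q_i\Big\}\qquad\text{for all }j>x.
\end{equation}
(c) For every popularity law, (\ref{eq:spacing}) holds for infinitely many $x$. If $(q_i-q_{i+1})/q_i^2\to\infty$, it holds for all large $x$.
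\end{theorem}

\noindent{\bf Remarks:} (i) The last condition is satisfied by $q_i\propto i^{-\alpha}$, $\alpha>1$, and by $q_i\propto\exp(-\lambda i^{\nu})$, $\lambda,\nu>0$. Nothing is assumed about how the individual distributions $q^{(r)}$ order the documents. (ii) Some spacing is needed in (b). Let $J$ be a symmetric two-state Markov process, let $q_x=q_{x+1}$, and let documents $x$ and $x+1$ be requested only in states $1$ and $2$, respectively. Successive requests for this pair occur in the same state with probability greater than $1/2$. Hence keeping $[1,x-1]$ and the more recently requested of the two beats the static policy.

\medskip
\proof Fix a policy in $\cP_e$ and a horizon $T$. Let $\cF_n$ be generated by $\cG_n$, the seed and $R_1,\dots,R_n$. For $l>n$ we have $\Pr[R_l=i\mid\cF_n]=\sum_rq_i^{(r)}\Pr[X_l=r\mid\cG_n]$. Therefore, by (\ref{eq:K}),
\[
h_i(n)=\sum_{l=n+1}^T\big(\Pr[R_l=i\mid\cF_n]-q_i\big)\quad\text{satisfies}\quad|h_i(n)|\le Kq_i.
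\]
(This is the usual corrector of martingale approximation; see \cite{GO69}.) The indicator $I_n=1[i\notin\cC_n]$ is $\cF_{n-1}$-measurable, so summation by parts gives
\[
\E\sum_{n=1}^TI_n\big(1[R_n=i]-q_i\big)=\E[I_1h_i(0)]+\sum_{n=1}^{T-1}\E[(I_{n+1}-I_n)h_i(n)].
\]
Among the first $T$ requests, let $F_i$ count the faults on $i$, let $A_i$ count the admissions of $i$, and let $O_i=\sum_{n\le T}I_n$. The sequence $I_n$ changes at most $2A_i+1$ times, and so
\begin{equation}
\label{eq:F1}
\E F_i\ge q_i\E O_i-2Kq_i(1+\E A_i).
\end{equation}
Every admission follows a fault, so $A_i\le F_i$. With $g(y)=y/(1+2Ky)$, we get
\begin{equation}
\label{eq:F2}
\E F_i\ge g(q_i)\E O_i-2Kq_i.
\end{equation}
Since $g$ is increasing, summing (\ref{eq:F2}) gives $\sum_i\E F_i\ge T\sum_{i>x}g(q_i)-2K$. This proves (a).

For (b), put $Q=\sum_{i\ge x}q_i$ and $V_j=\min\{(j-x)q_x,Q\}$ for $j>x$, so that $V_j\ge q_x$. Let $V(\cC)$ be the sum of $V_j$ over the intruders. Letting $j\to\infty$ in (\ref{eq:spacing}) shows that $\kappa Q\le1$. For $i\le x$,
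\[
g(q_i)\ge q_x-2Kq_x^2+\frac{q_i-q_x}{(1+2K)^2},
\]
while for $j>x$, (\ref{eq:spacing}) gives $q_x-2Kq_x^2-q_j\ge(\kappa-2K)q_xV_j$. Use (\ref{eq:F2}) for $i\le x$ and (\ref{eq:F1}) for $i>x$, and pair the holes with the intruders. With $A=\sum_{i>x}A_i$, this yields
\begin{equation}
\label{eq:F3}
\sum_i\E F_i-TP_s(x)\ge\E\sum_{n=1}^T\Big[\frac{Z(\cC_n)}{(1+2K)^2}+(\kappa-2K)q_xV(\cC_n)\Big]-2Kq_x\E A-2K.
\end{equation}

It remains to bound $\E A$. Put $\psi_i=0$ for $i\le x$ and $\psi_i=1+\log(V_i/q_x)$ for $i>x$. Charge the amount $1[i>x]+\psi_j-\psi_i$ to each replacement that admits $i$ and evicts $j$. The $\psi$-terms telescope and $0\le\psi_i\le Q/q_x$. Hence $A$ exceeds the total charge by at most $xQ/q_x$.

A charge can be positive only if $j$ is an intruder. Suppose the current content $\cC$ has $k\ge1$ intruders, and let $V^*$ and $\psi^*$ be the largest values of $V_j$ and $\psi_j$ among them. The next request is for $i$ with conditional probability at most $Hq_i$. So the conditional mean of the next charge is at most
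\begin{equation}
\label{eq:charge}
H\sum_{i>x}q_i\Big(1+\log\frac{V^*}{V_i}\Big)^++H\big(kq_x+Z(\cC)\big)\psi^*.
\end{equation}
Since $V_i\ge q_{x+1}+\dots+q_i$, the sum in (\ref{eq:charge}) is at most $\int_0^\infty(1+\log(V^*/s))^+ds=eV^*$. Next, put $w=\min(kq_x,V^*)$. The $m$th smallest intruder $j$ has $V_j\ge mw/k$, so $V(\cC)\ge kw/2$. Moreover,
\[
\psi^*=1+\log\frac w{q_x}+\log\frac{V^*}w\le\frac w{q_x}+\frac{V^*}{kq_x},
\]
and therefore $kq_x\psi^*\le3V(\cC)$. Thus (\ref{eq:charge}) is at most $6HV(\cC)+HQZ(\cC)/q_x$, and
\[
2Kq_x\E A\le\E\sum_{n=1}^T\big[12HKq_xV(\cC_n)+2HKQZ(\cC_n)\big]+2KxQ.
\]
Now $12HK\le\kappa-2K$ and $2HKQ\le2HK/\kappa\le(1+2K)^{-2}$. Consequently the right side of (\ref{eq:F3}) is at least $-2K(1+xQ)$ for every $T$, which proves (b).

For (c), put $y_i=q_i\exp(4\kappa\sum_{l<i}q_l)$. This sequence is positive and tends to $0$. Hence infinitely many $x$ satisfy $y_x\ge y_j$ for all $j>x$. If $(q_i-q_{i+1})/q_i^2\to\infty$, all large $x$ do, because $y_{i+1}/y_i\le\exp(4\kappa q_i-(q_i-q_{i+1})/q_i)$. Take such an $x$, large enough that $4\kappa Q\le1$. For $j>x$,
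\[
1-\frac{q_j}{q_x}\ge1-\exp\Big(-4\kappa\sum_{l=x}^{j-1}q_l\Big)\ge2\kappa(j-x)q_j.
\]
This gives (\ref{eq:spacing}) if $q_j\ge q_x/2$. Otherwise, $1-q_j/q_x\ge1/2\ge\kappa Q$. \qed

We turn to heavy-tailed sojourn times in the semi-Markov model. We use the following assumptions.
\begin{itemize}
\item[(Z)] $q_i-q_{i+1}\asymp i^{-\alpha-1}$ for some $\alpha>1$.
\item[(T)] $\Pr[\xi_r>t]=O(t^{-\beta})$ for all $r$, where $\beta>1$.
\item[(N)] $\Pr[\xi_1>t]\asymp t^{-\beta}$, and $q^{(1)}\ne q^{(r)}$ for all $r\ne1$. Furthermore, there are $0\le\rho_-<\rho_+$ and $\gamma>0$ with the following property. Call $i$ {\it hot} if $q_i^{(1)}\ge\rho_+q_i$ and {\it cold} if $q_i^{(1)}\le\rho_-q_i$. For all large $x$, every interval $I\subset[x/2,2x]$ with $|I|\ge\gamma^{-1}\log x$ contains at least $\gamma|I|$ hot and at least $\gamma|I|$ cold documents.
\end{itemize}
Assumption (Z) includes Zipf's law. It implies $q_x\asymp x^{-\alpha}$ and $P_s(x)\asymp xq_x$, and also $q_i-q_{i+1}\asymp q_x/x$ for $x/2\le i\le2x$. Define
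\[
\Delta(x)=\begin{cases}
xq_x^\beta,&1<\beta<2,\\
xq_x^2\log\log x,&\beta=2,\\
q_x^\beta\,(x/\log x)^{\beta-1},&\beta>2.
\end{cases}
\]

\begin{theorem}
\label{th:gap}
In the semi-Markov model under (Z) and (T), $P_s(x)-P_e(x)=O(\Delta(x))$. If (N) also holds, then
\[
P_s(x)-P_c(x)\asymp P_s(x)-P_e(x)\asymp\Delta(x)\qquad\text{as }x\to\infty.
\]
\end{theorem}

\noindent{\bf Remarks:} (i) Dividing by $P_s(x)$ gives the three rates in Section~\ref{sec:intro}. Observing the environment does not change their order. (ii) For an example, let $J$ alternate between two states with a common Pareto sojourn law, and let $q_i\propto i^{-\alpha}$. Put $q_i^{(1)}=(1+e_i)q_i$ and $q_i^{(2)}=(1-e_i)q_i$, where $e_i=(-1)^i/2$ for $i\ge2$ and $e_1$ is fixed by normalization. The static policy is then strictly suboptimal for all large $x$. With exponential sojourn times instead, it is exactly optimal for all large $x$ by Theorem~\ref{th:exact}. (iii) The lower bound needs some reordering of the documents. If every $q^{(r)}$ is non-increasing, then $[1,x]$ is the best content in every state and the gap is zero.

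\medskip
The proof works cycle by cycle. For a policy in $\cP_e$, define its {\it gain} $G$ in a cycle as the number of faults of the static policy minus its own. Let $\cC$ and $\cC'$ be its contents at the start and at the end of the cycle. The cycle is independent of the history that precedes it, and in particular of $\cC$. If $G_j$ is the gain in the $j$th cycle, then
\begin{equation}
\label{eq:cycles}
P_s(x)-P(u,x)=\liminf_{m\to\infty}\frac1{m\bt}\sum_{j=1}^m\E G_j.
\end{equation}
To see this, let $\tau_0$ be the length of the initial segment, let $\tau_1,\tau_2,\dots$ be the cycle lengths, and put $m=\lfloor T/\bt\rfloor$. The first $T$ requests and the first $m$ cycles differ in at most $2\min(\tau_0,T)+|\tau_1+\dots+\tau_m-T|$ requests, and this has mean $o(T)$. Together with $\E|G_j|\le\bt$, this gives (\ref{eq:cycles}).

\begin{lemma}
\label{lem:upper}
Assume (Z) and (T) with $\beta\ge2$. For each large $x$ there is a bounded function $\Psi$ of the content such that, for every policy in $\cP_e$ and every cycle,
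\[
\E[G-\Psi(\cC')+\Psi(\cC)]\le C\Delta(x).
\]
\end{lemma}

\begin{lemma}
\label{lem:lower}
Assume (Z), (T) and (N). For each large $x$ there are a policy in $\cP_c$ and a bounded function $\Psi$ of its content such that, for all but finitely many cycles,
\[
\E[G-\Psi(\cC')+\Psi(\cC)]\ge c\Delta(x).
\]
\end{lemma}
These lemmas are proved in Sections~\ref{sec:pf2} and~\ref{sec:pf3}.

\medskip
\noindent{\bf Proof of Theorem~\ref{th:gap}:} The $\Psi$-terms telescope in (\ref{eq:cycles}). Hence Lemma~\ref{lem:lower} gives the lower bound, and Lemma~\ref{lem:upper} gives the upper bound for $\beta\ge2$.

For $\beta<2$ we quantify the argument of \cite{JERA09}. By Lemma~\ref{lem:cycle}(iii),
\begin{equation}
\label{eq:theta}
\theta_x:=\E[\tau\min(1,q_x\tau)]=
\begin{cases}O(q_x^{\beta-1}),&\beta<2,\\ O(q_x\log x),&\beta\ge2.\end{cases}
\end{equation}
The variable $U_i=\sum_{n\le\tau}q_i^{(X_n)}/q_i$ has mean $\bt$ and is at most $H\tau$. Put $\tilde q_i=\min(q_i,q_x)$. Since $1-e^{-y}\ge y-y\min(1,y)$, document $i$ is requested in a cycle with probability at least
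\[
\E[1-e^{-\tilde q_iU_i}]\ge\tilde q_i(\bt-H^2\theta_x).
\]
The last factor is positive for large $x$, and $\sum_{i\notin\cC}\tilde q_i\ge P_s(x)$. Therefore $\E G\le H^2\theta_xP_s(x)=O(xq_x^\beta)$, and (\ref{eq:cycles}) completes the proof. \qed

\section{An extension and concluding remarks}
\label{sec:concl}

Section~4 of \cite{JERA09} treats bounded retrieval costs and finitely many document sizes. Theorem~\ref{th:ergodic} extends to arbitrary finite sizes and arbitrary costs $f(i)>0$ with $\sum_if(i)q_i<\infty$. Let $D_s(x)$ be the infimum of $\sum_{i\notin\cC}f(i)q_i$ over the contents of total size at most $x$, and note that $D_s(x)\to0$. We claim that the optimal long-run cost over $\cP_\infty$ is at least $(1-o(1))D_s(x)$.

Indeed, fix $T$ and $i_0$. As in the proof of Theorem~\ref{th:ergodic}, the conditional mean cost of a block is at least $\sum_{i\notin\cC}f(i)(1-e^{-Uq_i})$. If $\cC\supset[1,i_0]$, this is at least $U(1-Tq_{i_0}/2)D_s(x)$. Otherwise, by concavity, it is at least $(U/T)\min_{i\le i_0}f(i)(1-e^{-Tq_i})$, which is at least $UD_s(x)$ for large $x$. The claim follows on letting $x$, then $i_0$, then $T$ tend to infinity.

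The three regimes of Theorem~\ref{th:gap} have a simple interpretation. Lending a $j$th cache position to a hot document costs about $(j/x)\log(x/j)$ faults while the static content is being restored. It earns about $q_x$ per request for as long as the environment stays in state $1$. For $\beta>2$, a single position already achieves the order of the optimal gain. For $\beta<2$, our policy lends a positive fraction of the cache, and for $\beta=2$ it uses many scales at once. We have not determined the leading constants.

\section{Proofs of the lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:cycle}}
\label{sec:pf1}

(i) Let $N_r$ count the requests of a cycle that are made in state $r$. Choose $s_0\ge1$ with $\E[N_r;\tau\le s_0]\ge\pi_r\bt/2$ for all $r$. On $\{\tau\le s_0\}$ there are at most $s_0$ requests for $A$. So the probability in question is at least
\[
s_0^{-1}\sum_rq^{(r)}(A)\,\E[N_r;\tau\le s_0]\ge\frac{\bt}{2s_0}\,q(A).
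\]

(ii) Let $\zeta_n$ count the requests after the $n$th one (after time $0$ if $n=0$) and before the next jump into state $1$. The current sojourn has bounded mean residual life, and the mean time from any jump to the next jump into state $1$ is bounded. Hence $\E[\zeta_n\mid\cG_n]\le K_0$ for a constant $K_0$. The requests numbered $n+\zeta_n+1,\dots,n+m+\zeta_{n+m}$ form a sequence of complete cycles, whose number is a stopping time with finite mean. By Wald's identity, the sum of $1[X_l=r]-\pi_r$ over these requests has conditional mean zero given $\cG_n$. This sum differs from the sum over $n<l\le n+m$ by at most $\zeta_n+\zeta_{n+m}$. Thus (\ref{eq:K}) holds with $K=2HK_0$.

(iii) The rest of a cycle depends on its first sojourn only through the next state, which gives the first claim. Let $\nu$ be the number of sojourns in the cycle. Given the sequence of states, each sojourn time has tail at most $Ct^{-\beta}$. By a union bound, the duration of the cycle exceeds $t$ with probability at most $C\E[\nu^{1+\beta}]t^{-\beta}$. Finally, a Poisson variable with mean at most $t/2$ exceeds $t$ with probability at most $e^{-ct}$, and one with mean at least $2t$ exceeds $t$ with probability tending to $1$. The claims about $\tau$ and $S$ follow. \qed

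Both remaining proofs use the functions
\[
\varphi_d(n)=\sum_{j=1}^n\frac j{d+j},\qquad d,n\in\{0,1,2,\dots\}.
\]
In both, $x$ is large and the requests of the cycle under study are numbered $1,\dots,\tau$, so that $\cC=\cC_1$ and $\cC'=\cC_{\tau+1}$.

\subsection{Proof of Lemma~\ref{lem:upper}}
\label{sec:pf2}

We condition on the history before the cycle, and write $D=D(\cC)$ and $Z=Z(\cC)$. The symbol $\E'$ denotes expectation conditional also on $\cG_\infty$.

\step{Step 1: the gain is controlled by the change of content.}
Call $i$ {\it popular} if $c_0q_i\ge2\bt q_x$. Popular documents lie in $[1,x]$, since $c_0\le\bt$. All other documents satisfy $q_i^{(r)}\le Bq_x$, where $B=2H\bt/c_0$. Put $m_n=|\cC_n\setminus\cC|=|\cC\setminus\cC_n|$, and let $Y$ be the number of faults in the cycle on popular documents that belong to $\cC$.

By Lemma~\ref{lem:cycle}(i), a popular hole $i$ of $\cC$ causes a fault with probability at least $c_0q_i\ge\bt q_x+c_0(q_i-q_x)/2$. Let $A$ be the set of non-popular documents outside $\cC$. The conditional probability that $R_n$ is a fault on a non-popular document is at least $q^{(X_n)}(A)-Bq_xm_n$. Adding these three kinds of faults and using (\ref{eq:mean}) and (\ref{eq:D}), we obtain
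\begin{equation}
\label{eq:u1}
\E G\le-\frac{c_0}2D+\E\Big[Bq_x\sum_{n=1}^\tau m_n-Y\Big].
\end{equation}
The number $m_n$ can decrease only by one, and only on a fault for a document in $\cC\setminus\cC_n$. Such faults on popular documents are counted by $Y$. The others have conditional probability at most $Bq_xm_n$. Hence $\bar m=\max_{n\le\tau+1}\E'm_n$ satisfies
\[
\bar m\le\E'|\cC'\setminus\cC|+\E'Y+Bq_x\tau\bar m.
\]
If $2Bq_x\tau\le1$, then $\bar m\le2\E'|\cC'\setminus\cC|+2\E'Y$, and so
\begin{equation}
\label{eq:u2}
\E'\Big[Bq_x\sum_{n=1}^\tau m_n-Y\Big]\le2Bq_x\tau\,\E'|\cC'\setminus\cC|.
\end{equation}
For every $\tau$, the left side of (\ref{eq:u2}) is at most $Bxq_x\tau$.

\step{Step 2: the potential.}
For $0\le d\le x$, let $n_d$ and $n'_d$ count the documents with index greater than $x+d$ in $\cC$ and in $\cC'$. Put
\[
N=\sum_{d=0}^xn_d,\qquad\Phi(\cC)=\sum_{d=0}^x\varphi_d(n_d)\le x(x+1).
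\]
Since $(d+1)n_d\le N$, we have $n_d=0$ for $N\le d\le x$. By (Z),
\begin{equation}
\label{eq:u3}
D\ge Z+\sum_{d=0}^x(q_{x+d}-q_{x+d+1})n_d\ge Z+cq_xN/x.
\end{equation}
The set $\Gamma_d=[1,x+d]\setminus\cC$ has $d+n_d$ elements, so
\begin{equation}
\label{eq:u4}
q(\Gamma_d)\le q_x(d+n_d)+Z.
\end{equation}
We have $\Phi(\cC')-\Phi(\cC)\ge\Phi^+-\Phi^-$, where
\[
\Phi^+=\sum_{N\le d\le x}\varphi_d(n'_d),\qquad
\Phi^-=\sum_{d:\,n_d>0}\big(\varphi_d(n_d)-\varphi_d(n'_d)\big)^+.
\]
The difference $n_d-n'_d$ is at most the number of requests for $\Gamma_d$ in the cycle. Each unit of this difference lowers $\varphi_d$ by at most $n_d/(d+n_d)$. By (\ref{eq:mean}), (\ref{eq:u4}) and (\ref{eq:u3}),
\[
\E\Phi^-\le\bt\big(q_xN+(x+1)Z\big)\le CxD.
\]
Choose a constant $\lambda\in(0,1]$ such that $\lambda\E\Phi^-/x\le c_0D/4$ for all $\cC$, and put $\Psi=\lambda\Phi/x$. Define
\[
v=\frac{2Bxq_x\tau}{\lambda},\qquad\sigma=\frac{\min(1,\alpha-1)}2,\qquad\eta=e^{-2/\sigma}<\frac1{16}.
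\]
If $v\le\eta x$, then $2Bq_x\tau\le1$. So (\ref{eq:u1}) and (\ref{eq:u2}) give
\begin{equation}
\label{eq:u5}
\E[G-\Psi(\cC')+\Psi(\cC)]\le-\frac{c_0}4D+\frac\lambda x\,\E\big[v|\cC'\setminus\cC|-\Phi^+;\,v\le\eta x\big]+\E[v;\,v>\eta x].
\end{equation}

\step{Step 3: new documents near the boundary.}
Put $W=\lceil x^\sigma\rceil$ and
\[
w=NW+\lceil\sqrt{vx}\,\rceil1[v>1].
\]
Call a document of $\cC'\setminus\cC$ {\it far} if $w\le x$ and its index exceeds $x+w$. Call it {\it near} otherwise. If $w\le x$, then $n_w=0$ and $q(\Gamma_w)\le q_xw+Z$. If $w>x$, the complement of $\cC$ has probability $P_s(x)+D\le Cq_xw+D$. Every near document is requested in the cycle. In both cases, (\ref{eq:u3}) shows that the $\E'$-mean of their number is at most
\[
H\tau(Cq_xw+D)\le C\tau\big(xWD+q_x\sqrt{vx}\,1[v>1]\big).
\]
Their contribution to (\ref{eq:u5}) is therefore at most
\begin{equation}
\label{eq:u6}
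Cxq_xWD\,\E[\tau^2;v\le\eta x]+Cx^{-3/2}\,\E[v^{5/2};1<v\le\eta x].
\end{equation}
Since $\beta\ge2$, we have $\E[\tau^2;v\le\eta x]=O(\log x)$. Also $xq_xW\log x\to0$. Thus the first term of (\ref{eq:u6}) is at most $c_0D/4$.

\step{Step 4: far documents.}
Suppose $v\le\eta x$ and there are $m\ge1$ far documents. Then $n'_d\ge m$ for $d\le w$, so
\begin{equation}
\label{eq:u7}
vm-\Phi^+\le\sum_{j=1}^m(v-b_j),\qquad b_j=\sum_{d=N}^w\frac j{d+j}\ge j\log\frac{w+j+1}{N+j}.
\end{equation}
The sequence $b_j$ is non-decreasing. Also $b_1\ge1$: if $N=0$ use the term $d=0$, and otherwise $b_1\ge\log(W/2)$. Hence the bound in (\ref{eq:u7}) is non-positive when $v\le1$.

For $1<v\le\eta x$, put $\ell(v)=(\sigma/2)\log(x/v)\ge1$. If $j\le\lceil v\rceil$, then
\[
\frac{w+j+1}{N+j}\ge\frac{NW+\sqrt{vx}}{N+2v}\ge\min\Big\{W,\frac12\sqrt{x/v}\Big\}\ge(x/v)^{\sigma/2},
\]
so $b_j\ge j\ell(v)$. For larger $j$, monotonicity gives $b_j\ge v$. Consequently,
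\[
vm-\Phi^+\le\sum_{j\ge1}(v-j\ell(v))^+\le\frac{v^2}{\ell(v)}1[v>\ell(v)].
\]
The same bound is trivial when there are no far documents. Finally, $v>\ell(v)$ implies $v\ge c\log x$, because either $v\ge\sqrt x$ or $\ell(v)\ge(\sigma/4)\log x$.

\step{Step 5: summation.}
By Steps 3 and 4, the right side of (\ref{eq:u5}) is at most
\[
\frac Cx\,\E\Big[\frac{v^2}{\log(x/v)};\,c\log x\le v\le\eta x\Big]+Cx^{-3/2}\,\E[v^{5/2};1<v\le\eta x]+\E[v;v>\eta x].
\]
Lemma~\ref{lem:cycle}(iii) gives $\Pr[v\ge t]\le C(xq_x)^\beta t^{-\beta}$. Splitting the range of $v$ at the powers of two $t$, we bound the last display by
\[
\frac{C(xq_x)^\beta}x\Big[\sum_{c\log x\le t\le\eta x}\frac{t^{2-\beta}}{\log(x/t)}+x^{-1/2}\sum_{1\le t\le x}t^{5/2-\beta}+x^{2-\beta}\Big].
\]
If $\beta=2$, the first sum is $O(\log\log x)$ and the other two terms are $O(1)$. If $\beta>2$, splitting the first sum at $\sqrt x$ shows that it is $O((\log x)^{1-\beta})$, and the other two terms are $O(x^{-c})$. In both cases the total is $O(\Delta(x))$. \qed

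\subsection{Proof of Lemma~\ref{lem:lower}}
\label{sec:pf3}

The policy admits hot documents when the requests indicate a long sojourn in state $1$. At other times it moves back toward $[1,x]$ through cold documents. Two large constants $\mu$ and $\Lambda$ are chosen in Step~5. Until then, $c$ and $C$ do not depend on them.

\step{Step 1: the documents used.}
By (Z), $q_i=q_x(1+O(\epsilon))$ when $|i-x|\le\epsilon x$ and $\epsilon<1/2$. So we can fix $\epsilon\in(0,1/2)$ and $\delta>0$ such that
\begin{equation}
\label{eq:l1}
q_i^{(1)}-q_j^{(1)}\ge\delta q_x\quad\text{for all hot }i\le(1+\epsilon)x\text{ and all cold }j\ge(1-\epsilon)x.
\end{equation}
Let $\cH$ be the set of hot documents in $(x,(1+\epsilon)x]$. Let $\cK$ be the set of cold documents in $[(1-\epsilon)x,x]$ if $\beta<2$, and in $[(1-\epsilon)x,2x]$ if $\beta\ge2$. All these documents have $q_i\asymp q_x$. Both $\cH$ and $\cK\cap[1,x]$ have at least $\gamma\epsilon x/2$ elements.

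Give the elements of $\cK$ consecutive integer {\it ranks} in increasing order of index, so that those in $[1,x]$ have ranks $\dots,-1,0$ and the others have ranks $1,\dots,L$. Every element of $\cH$ has rank $L+1$. Thus $L=0$ if $\beta<2$, and $\gamma x\le L\le x$ otherwise.

Put $k=\lfloor\gamma\epsilon x/32\rfloor$ if $\beta\le2$, and $k=1$ if $\beta>2$. For $1\le j\le k$, define
\[
p_j=\begin{cases}1,&\beta<2,\\ \max\{(j/x)\log(x/j),\,x^{-1/4}\},&\beta=2,\\ (\log x)/x,&\beta>2,\end{cases}
\qquad a_j=\lceil\Lambda p_j/q_x\rceil,\qquad a=a_1.
\]
The $p_j$ are non-decreasing and satisfy $j/x\le p_j\le1$. All $a_j$ lie between two fixed positive powers of $x$. Put
\[
\Theta=q_x\sum_{j=1}^ka_j^{1-\beta}.
\]
Then
\begin{equation}
\label{eq:l2}
\Theta\ge c\Lambda^{1-\beta}q_x^\beta\sum_{j=1}^kp_j^{1-\beta}\ge c\Lambda^{1-\beta}\Delta(x),\qquad
\frac{kq_xa^{-\beta}}{\Theta}\le\frac{a_k^{\beta-1}}{a^\beta}=O(x^{-c}).
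\end{equation}
For $\beta\ne2$ this is immediate, since $a_k=a$. For $\beta=2$, use $\sum_{x^{3/4}\le j\le k}1/(j\log(x/j))\asymp\log\log x$ and $a_k/a^2=O(q_x\sqrt x)$.

\step{Step 2: the policy.}
By (N), $q^{(1)}$ differs from $q$ and from every other $q^{(r)}$. We can therefore choose a bounded function $f$ on the documents whose means $\bar f_r$ under $q^{(r)}$ and $\bar f$ under $q$ satisfy $|\bar f_1-\bar f|\ge2$ and $|\bar f_1-\bar f_r|\ge2$ for $r\ne1$.

Put $b=\lceil\log^2x\rceil$. The {\it test} at a request passes if the average of $f$ over the last $b$ requests, including this one, differs from $\bar f_1$ by less than $1$. The first $b-1$ tests of the whole process fail by convention. Let $A_n$ be the number of consecutive passed tests ending at request $n$.

The policy starts from $[1,x]$. On a fault, it makes a replacement only in the following two cases.
\begin{itemize}
\item {\it Purchase $j$.} Suppose $R_n\in\cH$, the cache holds exactly $j-1<k$ elements of $\cH$, and $A_n\ge a_j$. Then $R_n$ replaces the cached element of $\cK$ of highest rank.
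\item {\it Repair.} Suppose $R_n\in\cK$, $A_n<a$, and some cached element of $\cH\cup\cK$ has higher rank than $R_n$. Then $R_n$ replaces a cached element of $\cH\cup\cK$ of highest rank.
\end{itemize}
This policy belongs to $\cP_c$. Its cache always contains $[1,x]\setminus\cK$, together with $|\cK\cap[1,x]|>k$ elements of $\cH\cup\cK$.

\step{Step 3: the potential.}
For $0\le d\le L$, let $n_d$ now count the cached documents of rank greater than $d$, and put $N=\sum_{d=0}^Ln_d$. Thus $n_0$ is the number of intruders. The set $\Gamma_d$ of uncached elements of $\cK$ of rank at most $d$ has $d+n_d$ elements. With $\omega_i=(x-i+\log x)/x$, define
\[
\Phi(\cC)=\frac1{L+1}\sum_{d=0}^L\varphi_d(n_d)+\sum_{\text{holes }i}\omega_i,\qquad
\Xi(\cC)=\frac N{L+1}+\sum_{\text{holes }i}\omega_i,
\]
and put $\Psi=\mu\Phi$. We first note that
\begin{equation}
\label{eq:l3}
D(\cC)\le Cq_x\Xi(\cC).
\end{equation}
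Indeed, a hole $i$ contributes at most $Cq_x\omega_i$ to (\ref{eq:D}). An intruder of rank $\rho$ is counted $\rho$ times in $N$. If it is hot, it contributes at most $q_x=q_x\rho/(L+1)$. If it is cold, its index is at most $x+\gamma^{-1}(\rho+\log x)$ by (N), so it contributes at most $Cq_x(\rho+\log x)/x$. The terms $(\log x)/x$ are covered by the holes, which are as numerous as the intruders.

A repair evicts an intruder, since no repair is possible when the content is $[1,x]$. So it creates no hole, increases no $n_d$, and does not increase $\Phi$.

Purchase $j$ can change $n_d$ only from $j-1$ to $j$. In particular, $n_0\le k$ at all times. The purchase raises the first part of $\Phi$ by at most
\[
\frac1{L+1}\sum_{d=0}^L\frac j{d+j}\le\frac{1+j\log(1+L/j)}{L+1}\le Cp_j.
\]
The evicted document $i$ has rank at least $1-j$. If $i\le x$, then $[i,x]$ contains at most $j$ cold documents, and (N) gives $\omega_i\le C(j+\log x)/x\le Cp_j$. Hence
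\begin{equation}
\label{eq:l4}
\text{purchase $j$ raises $\Phi$ by at most $Cp_j$.}
\end{equation}
Write $\Phi(\cC')-\Phi(\cC)=\Phi^+-\Phi^-$, where $\Phi^+$ is the total increase due to the purchases of the cycle, and $\Phi^-$ is the total decrease due to its repairs. From now on, $n_d$, $N$, $\Gamma_d$ and $\Xi$ refer to the initial content $\cC$.

\step{Step 4: accuracy of the tests.}
Call a cycle {\it regular} if it has at most $b$ sojourns and, for every $r$, the average of $f$ over any $b$ consecutive requests within one of its sojourns in state $r$ differs from $\bar f_r$ by less than $1$. Hoeffding's inequality, a union bound and $\bt<\infty$ show that a cycle is irregular with probability at most $Ce^{-cb}$. Since $\tau$ has a finite moment of order greater than one, H\"older's inequality gives
\begin{equation}
\label{eq:l5}
\E[1+\tau;\,\text{irregular}]\le Ce^{-cb}.
\end{equation}
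This is smaller than every negative power of $x$.

Call a cycle {\it calm} if the value $A_0$ of the counter at its start is at most $a/4$. This event depends only on the preceding history. We claim that, for all but finitely many cycles,
\begin{equation}
\label{eq:l6}
\Pr[\text{not calm}]\le(\log x)^Ca^{-\beta}.
\end{equation}
Divide the preceding $bb'$ cycles into $b$ groups of $b'=\lceil2b/\bt\rceil$ cycles. By the law of large numbers for regenerative sequences, with probability tending to $1$ a group has at least $b$ requests and the average of $f$ over its first $b$ requests is within $1$ of $\bar f$. In that case the test at its $b$th request fails. The groups are independent, so some test fails except with probability at most $2^{-b}$. If, in addition, each of the $bb'$ cycles has at most $a/(4bb')$ requests, then $A_0\le a/4$. The exceptional probability is thus at most $2^{-b}+C(bb')^{1+\beta}a^{-\beta}$, which proves (\ref{eq:l6}).

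Consider a calm regular cycle, and note that $b^2\le a/4$. We have $A_n<a$ for $n<b$. The tests at $b\le n\le S$ pass, so $A_n$ increases there and $A_n\ge n-b+1$. After request $S$, at most $b^2$ tests of the cycle pass. It follows that $A_n\le S+a/2$ throughout, and that the requests with $A_n\ge a$ form a single interval, possibly empty. If this interval starts by request $S$, it lasts at least until request $S$. Therefore:
\begin{itemize}
\item[(F1)] Purchase $j$ occurs at most once, and only if $S\ge a_j/2$.
\item[(F2)] Among the first $S$ requests, all repairs precede all purchases.
\end{itemize}

\step{Step 5: the gain in a calm cycle.}
Condition on a preceding history for which the cycle is calm. By (\ref{eq:mean}),
\begin{equation}
\label{eq:l7}
\E G=-\bt D(\cC)+\E\widetilde G,\qquad
\widetilde G=\sum_{n=1}^\tau\big(q^{(X_n)}(\cC_n)-q^{(X_n)}(\cC)\big).
\end{equation}
We estimate $\Phi^-$, $\Phi^+$ and $\widetilde G$ in turn.

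If $\tau\le s_0$, then $A_n<a$ throughout the cycle. In that case every requested hole is filled, and each positive $n_d$ decreases if an element of $\Gamma_d$ is requested. By Lemma~\ref{lem:cycle}(i),
\begin{equation}
\label{eq:l8}
\E\Phi^-\ge\frac{c_0}{L+1}\sum_{d:\,n_d>0}q(\Gamma_d)\frac{n_d}{d+n_d}+c_0\sum_{\text{holes }i}q_i\omega_i\ge cq_x\Xi.
\end{equation}
By (\ref{eq:l4}), $\Phi^+\le C\tau$ in every cycle. Using (F1), (\ref{eq:l4}), (\ref{eq:l5}) and $p_j\le q_xa_j/\Lambda$, we get
\begin{equation}
\label{eq:l9}
\E\Phi^+\le C\sum_{j=1}^kp_j\Pr[S\ge a_j/2]+Ce^{-cb}\le C\Theta/\Lambda+o(\Theta).
\end{equation}

If $n_0>0$, let $d^*$ be the largest $d$ with $n_d>0$, and let $Y$ count the requests for $\Gamma_{d^*}$ in the cycle. Otherwise put $Y=0$. Before the first purchase, only intruders are evicted and only documents of rank at most $d^*$ are admitted. So $|\cC\setminus\cC_n|\le\min(N,Y)$ during that period. At all times, $|\cC\setminus\cC_n|\le2k$. Let $t_j$ be the request at which purchase $j$ occurs, with $t_j=\infty$ if there is none. By (F1), (F2) and (\ref{eq:l1}), a regular cycle satisfies
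\begin{equation}
\label{eq:l10}
\widetilde G\ge-Cq_x\tau\min(N,Y)-Ckq_x(\tau-S)1[S\ge a/2]+\delta q_x\sum_{j=1}^k(S-t_j)^+.
\end{equation}
In an irregular cycle $\widetilde G\ge-\tau$, which contributes $o(\Theta)$ by (\ref{eq:l5}).

For the first term of (\ref{eq:l10}), note that $|\Gamma_{d^*}|=d^*+n_{d^*}\le N$. Given the environment, $Y$ therefore has mean at most $Cq_x\tau N$, and
\[
\E[\tau\min(N,Y)]\le CN\theta_x\le C(L+1)\theta_x\Xi=o(1)\,\Xi
\]
by (\ref{eq:theta}). The second term has mean $O(kq_xa^{-\beta})=o(\Theta)$, by Lemma~\ref{lem:cycle}(iii) and (\ref{eq:l2}).

For the third term, condition on $S\ge4a_j$. Let $Y_j$ count the distinct elements of $\cH$ among requests $2a_j+1,\dots,3a_j$. By (\ref{eq:l1}), each element appears with probability at least $1-e^{-\delta q_xa_j}\ge\frac12\min(1,\delta\Lambda p_j)$. If $\Lambda\ge32/(\gamma\epsilon\delta)$, the mean of $Y_j$ is thus at least
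\[
\frac{\gamma\epsilon}4\min(x,\delta\Lambda j)\ge8j.
\]
The appearance indicators are pairwise negatively correlated, so the variance of $Y_j$ is at most its mean. By Chebyshev's inequality, $Y_j\ge j$ with probability at least $1/2$.

In a regular cycle with $S\ge4a_j$, we have $A_n\ge a_j$ at all of these requests. Hence $Y_j\ge j$ forces the cache to hold at least $j$ elements of $\cH$ after request $3a_j$. Initially it holds $n_L\le\Xi$ of them. For $j>n_L$ we then have $t_j\le3a_j$, and so $S-t_j\ge a_j$. By Lemma~\ref{lem:cycle}(iii) and (\ref{eq:l5}),
\begin{align*}
q_x\sum_{j=1}^k\E[(S-t_j)^+;\,\text{regular}]
&\ge q_x\sum_{n_L<j\le k}a_j\Big(\frac12\Pr[S\ge4a_j]-Ce^{-cb}\Big)\\
&\ge c\Theta-Cq_xa^{1-\beta}\Xi-o(\Theta).
\end{align*}
Altogether, $\E\widetilde G\ge c\Theta-o(1)q_x\Xi-o(\Theta)$. Combining this with (\ref{eq:l3}) and (\ref{eq:l7})--(\ref{eq:l9}) gives
\[
\E[G-\Psi(\cC')+\Psi(\cC)]\ge\big(c\mu-C-o(1)\big)q_x\Xi+\big(c-C\mu/\Lambda-o(1)\big)\Theta,
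\]
uniformly over calm histories. Choose $\mu$ so that the first coefficient is positive for large $x$. Then choose $\Lambda$ so that the second is bounded below by a positive constant. The right side is now at least $c\Theta$.

\step{Step 6: the remaining cycles.}
Condition on a history for which the cycle is not calm. There are never more than $k$ holes, so $\E G\ge-Ckq_x$. The mean number of purchases is at most $\bt q(\cH)\le Cxq_x$. By (\ref{eq:l4}), $\E\Phi^+\le Cp_kxq_x\le Ckq_x\log x$.

Finally, average over the history, using (\ref{eq:l6}). For all but finitely many cycles,
\[
\E[G-\Psi(\cC')+\Psi(\cC)]\ge c\Theta-(\log x)^Ckq_xa^{-\beta}.
\]
By (\ref{eq:l2}), the right side is at least $c\Delta(x)$. \qed

\end{document}
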